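# Approximately Stable Matching with Overlapping Regional Quotas in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** When regions overlap, a hospital-doctor market with regional quotas and regional priorities may have no stable outcome. Slightly changing the quotas restores existence, but the known proofs use Scarf's lemma and give no efficient algorithm. We study markets with maximum quotas only, and call an outcome $\alpha$-stable if it exceeds each quota by a factor of at most $\alpha$ and refuses a doctor only when a relevant region holds a full quota of higher-priority contracts. Suppose there are $N$ contracts and each hospital lies in at most $\Delta$ regions. We give a deterministic polynomial-time algorithm that finds an $\alpha$-stable outcome with $\alpha=\Delta^3\,2^{O(\sqrt{\log N\log\log N})}$, for arbitrary strict preferences and priorities. In contrast, deterministic procedures that receive proposals online and never revoke a rejection need $\alpha=\Omega(N^{1/5})$, even when $\Delta=2$. If doctors have utilities in $[0,1]$ and ignore gains below $\varepsilon$, a second polynomial-time algorithm achieves the factor $O(\Delta^2/\varepsilon)$. Both algorithms apply to school choice with overlapping types and maximum quotas.

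## 1 Introduction

In many matching markets, one placement counts against several quotas at once. A doctor may count against the quotas of a hospital, a prefecture and a specialty. A student may count against a school's capacity and its quota for each of her types. Aziz, Gaspers, Sun and Walsh [3] showed how to express the second kind of constraint as the first. In both settings, a stable outcome can fail to exist and deciding existence is NP-hard [3, 7, 8]. Aziz et al. asked for a weaker notion of stability that handles general regions with their own priorities, together with algorithms for it. Earlier work offers two partial answers.

The first keeps the algorithm efficient but restricts the regions or the role of their priorities. Stable outcomes can be computed when the regions form a hierarchy [7] or all follow one master list [3]. Weak stability [13] and cutoff stability [2] allow arbitrary regions, but give a doctor no claim against a lower-priority doctor at another hospital of the same region.

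The second allows general regions and changes the quotas. Building on Nguyen and Vohra [17], Csáji [10] proved that if each hospital lies in at most $\Delta$ regions, changing each quota by at most $2\Delta-1$ guarantees a stable outcome. Such proofs round a fractional solution supplied by Scarf's lemma [19], which is PPAD-hard to find in general [15]. For matching with couples, it is PPAD-hard even to find an outcome that is stable after bounded additive changes [11].

We ask how much extra capacity lets an *efficient* algorithm honour regional priorities. We require that every refusal be excused by a region that holds a full quota of higher-priority contracts. If no quota is exceeded, this is stability. Otherwise it is weaker than stability under changed quotas, because the extra seats need not be allocated by priority. Similar resource relaxations of the core are used in committee selection [12]. Kawase and Iwasaki [14] study a different relaxation, which approximates the hospitals' cardinal utilities.

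**Contributions.** We consider maximum quotas only. There are $N$ contracts, and each hospital lies in at most $\Delta$ regions.

Our main result (Theorem 5.1) is a deterministic polynomial-time algorithm that excuses every refusal and exceeds each quota by a factor of at most
$$\Delta^3\,2^{O(\sqrt{\log N\log\log N})}.$$
Preference lists may have any length, different regions may have unrelated priorities, and a region may meet any number of others. To our knowledge, no polynomial-time algorithm was known to achieve a factor $N^{o(1)}$ for general constant $\Delta$. In our algorithm, doctors only move to better contracts. A region that begins to fill up protects itself with revocable fractional reservations on its higher-priority contracts.

Two further results accompany it. Deterministic procedures that receive proposals online and make final rejections need a factor $\Omega(N^{1/5})$ even for $\Delta=2$ (Proposition 4.1). The same bound therefore holds for substitutable choice functions. If doctors have utilities in $[0,1]$ and ignore gains below $\varepsilon$, convex programming gives a factor $O(\Delta^2/\varepsilon)$, independent of the size of the market (Theorem 6.1).

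## 2 Model

### Hospital-doctor matching with regional quotas

An instance has a set of doctors, a set of hospitals, and a set $\mathcal Y$ of mutually acceptable doctor-hospital pairs, called *contracts*. Let $N=|\mathcal Y|\ge 2$. Doctor $d$ has a strict preference ordering over her contracts $\mathcal Y_d$, and prefers each of them to being unmatched.

A *region* $r$ is a set of hospitals. It has an integer maximum quota $q_r$ and a strict priority ordering $\succ_r$ over the set $\mathcal Y_r$ of contracts at those hospitals. We treat a hospital's own capacity and priority, if it has them, as a singleton region. Each hospital lies in at most $\Delta\ge1$ regions. For $e\in\mathcal Y_r$, let
$$A_r(e)=\{f\in\mathcal Y_r: f\succ_r e\}.$$

An *outcome* is a set $Y\subseteq\mathcal Y$ with at most one contract per doctor. Region $r$ *excuses* a contract $e\in\mathcal Y_r$ in $Y$ if $|Y\cap A_r(e)|\ge q_r$.

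**Definition 1 ($\alpha$-stability).** An outcome $Y$ is *$\alpha$-stable* if

1. $|Y\cap\mathcal Y_r|\le\alpha q_r$ for every region $r$, and
2. every contract that its doctor strictly prefers to her assignment in $Y$ is excused by some region.

The second condition says that a refused contract would not fit within the original quotas even if each region dismissed everyone of lower priority. For $\alpha=1$, this is stability under common quotas [7], stated for priorities over contracts. Unlike Definition 2 of [3], it recognizes claims against doctors at other hospitals of a region. Contracts in a region of quota zero are always excused, so we delete them and assume $q_r\ge1$.

If quotas cannot be exceeded, one can run an algorithm for $\alpha$-stability with quotas $\lfloor q_r/\alpha\rfloor$. The result is feasible, and each refusal is backed by at least $\lfloor q_r/\alpha\rfloor$ higher-priority contracts in some relevant region $r$.

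There is a simple baseline. Assign each contract to a region of smallest quota containing it, and run deferred acceptance between doctors and regions. The result is $k$-stable if each region meets at most $k$ regions, counting itself. However, $k$ can be polynomial in $N$ even when $\Delta=2$.

### School choice with diversity constraints

Here each student has a set of types. Each school has a capacity, a maximum quota for each type, and one priority ordering.

Following [3], create a hospital for each school and each type combination that occurs. For each school, create one region containing all its hospitals and, for each type, one region containing its hospitals with that type. These regions inherit the school's quotas and priorities, and no singleton regions need be added.

If each student has at most $\tau$ types, then $\Delta\le\tau+1$. In the absence of minimum quotas, 1-stability is exactly stability in the sense of Definition 1 of [3].

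**Example 1** (adapted from [8]). Student $s_1$ has type $t_1$, student $s_3$ has type $t_2$, and $s_2$ has both. School $a$ has capacity 1 and priority $s_1\succ s_3$. School $b$ has capacity 3, quota 1 for each type, and priority $s_3\succ s_2\succ s_1$. The preference lists are $b,a$ for $s_1$, only $b$ for $s_2$, and $a,b$ for $s_3$.

No outcome is 1-stable. If $s_2$ attends $b$, then $s_1$ must attend $a$, and the refusal of $s_3$ at $b$ has no excuse. Otherwise $s_3$ must attend $b$ to excuse the refusal of $s_2$. Then $s_1$ must attend $a$, and her refusal at $b$ has no excuse. Giving everyone her first choice is 2-stable.

## 3 Transformation from Fractional Outcomes to Outcomes

Both algorithms end with the same rounding step. For a vector $x$ and a set $Z$ of contracts, write $x(Z)=\sum_{e\in Z}x_e$. A *fractional outcome* is a vector $x\ge0$ with $x(\mathcal Y_d)\le1$ for every doctor $d$. The following is a standard application of the method of Beck and Fiala [4].

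**Proposition 3.1.** *From a rational fractional outcome $x$, one can compute in polynomial time an outcome $Y$ such that:*

1. *$Y$ uses only contracts with $x_e>0$, and matches every doctor with $x(\mathcal Y_d)=1$;*
2. *$|Y\cap\mathcal Y_r|\le x(\mathcal Y_r)+4\Delta$ for every region $r$;*
3. *region $r$ excuses every $e\in\mathcal Y_r$ with $x(A_r(e))\ge q_r+4\Delta$.*

*Proof.* Let $P_r$ be the shortest top segment of $\succ_r$ with $x(P_r)\ge q_r+4\Delta$, if there is one. Each contract belongs to at most $2\Delta$ of the sets $\mathcal Y_r$ and $P_r$. Give each doctor a dummy variable that brings her total to 1.

Suppose $F>0$ variables are fractional. Fix all other variables. Preserve the total of each doctor who has a fractional variable. Such a doctor has at least two, so this imposes at most $F/2$ equations. Also preserve the total of each set $\mathcal Y_r$ or $P_r$ that contains more than $4\Delta$ fractional variables. This imposes fewer than $F/2$ equations.

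There is thus a nonzero direction that preserves all these totals. Move along it until another variable reaches 0 or 1, and repeat. A set's total changes only after it has at most $4\Delta$ fractional variables, so it changes by at most $4\Delta$. This gives the first two claims. The third follows because $P_r\subseteq A_r(e)$ and $|Y\cap P_r|\ge q_r$. ∎

## 4 Limits of Final Rejections

A natural approach is doctor-proposing deferred acceptance with an online rule for deciding which proposals to keep, as in [14]. We show that such rules cannot maintain a subpolynomial factor.

Consider instances with one contract per doctor. An *online procedure* knows all potential contracts, quotas and priorities. It receives some of the contracts one at a time and keeps a subset. It may discard contracts at any time, but cannot recover them. It is $\alpha$-stable if the kept set is always $\alpha$-stable for the contracts received so far.

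The construction below is in the spirit of the lower bound of Azar, Broder and Karlin [1] for load balancing with temporary tasks.

**Proposition 4.1.** *For every integer $\alpha\ge1$, there is an instance with $\Delta=2$, unit quotas and at most $54\alpha^5$ contracts on which no deterministic online procedure is $\alpha$-stable.*

*Proof.* Let $s=2\alpha+1$. Take a grid with $\alpha s^2$ rows and $2\alpha s$ columns. Each cell is a contract with its own doctor and hospital. Each row and each column is a region of quota 1. Columns give priority to later rows, and the priorities of rows are arbitrary. There are $2\alpha^2s^3\le54\alpha^5$ contracts.

Suppose the procedure is $\alpha$-stable. Initially every column is active. In each of $\alpha s$ phases, send the cells of the next $s$ rows that lie in active columns. At the end of the phase, the procedure keeps at most $\alpha s$ cells from these rows. More than $\alpha s$ columns are active, so some active column $z$ contains none of those cells. Deactivate $z$.

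For each row $i$ of this phase, cell $(i,z)$ has been discarded. Column $z$ can never again excuse it, because each higher-priority cell of $z$ has been discarded or is never sent. Hence row $i$ must keep a cell at the end.

All $\alpha s^2$ rows therefore keep a cell. But the columns can hold only $2\alpha^2s<\alpha s^2$ cells, a contradiction. ∎

Under a substitutable choice function, a contract rejected from a set is rejected from every superset. Such a function defines an online procedure. So on this instance, no substitutable choice function selects an $\alpha$-stable subset from every set of proposals.

## 5 Algorithm Design for Exact Preferences

Let $\ell=\lceil\log_2N\rceil+1$.

**Theorem 5.1.** *Consider an instance with maximum quotas only, in which each hospital lies in at most $\Delta$ regions. For every integer $1\le J\le\ell$, one can compute deterministically in polynomial time an $\alpha$-stable outcome with*
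$$\alpha\le 480\,\Delta^3(\ell+1)^{4J+3}N^{1/J}.$$
*Taking $J=\lceil\sqrt{\ell/\log_2(\ell+1)}\,\rceil$ gives $\alpha=\Delta^3\,2^{O(\sqrt{\log N\log\log N})}$.*

The starting point is to move doctors, one at a time, to preferred contracts that have no excuse. This stops within $N$ moves, and then every refusal is excused. The difficulty is that a region can receive arbitrarily many contracts in increasing order of priority. A high-priority contract may be excused by another region at first, and arrive only after that region has lost its doctors.

A region that is filling up will therefore reserve fractions of higher-priority contracts, which excuse the contracts below them. Reservations may themselves crowd a region or a doctor, and are then withdrawn. If the region keeps receiving contracts whose reservations were withdrawn, it tries again in a new layer with separate capacity.

We show that each layer receives far less demand than the one before, so the last layer is never used. We also show that an overloaded region must have used every layer. Spreading weight to withstand deletions is an idea from decremental graph algorithms [6], and our dyadic schedule resembles the logarithmic method [5].

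### The algorithm

Set
$$\Lambda=2(\ell+1)^{2J},\qquad D=\lceil N^{1/J}\rceil,\qquad K=3\Lambda\Delta^2\ell^3D,\qquad b_r=2(q_r+4\Delta).$$

A *dyadic interval* is a subset of $\{1,\dots,2^{\ell-1}\}$ of the form $\{a2^i+1,\dots,(a+1)2^i\}$, for integers $a,i\ge0$. Each point lies in $\ell$ dyadic intervals.

We use these intervals for both time and priority. A *window* is a dyadic interval of rounds. Number the contracts of region $r$ from 1, in increasing order of priority. A *block* of $r$ consists of the contracts whose numbers lie in a dyadic interval.

The algorithm maintains an outcome $M$. A contract is *open* if its doctor strictly prefers it to her assignment in $M$.

It also maintains *requests* in layers $1,\dots,J$. A request of region $r$ has a set $S\subseteq\mathcal Y_r$ of open contracts, its *candidates*, and this set only shrinks. While $S$ is nonempty, the request places weight $b_r/|S|$ on each candidate. Let $w_j(e)$ be the total weight placed on $e$ in layer $j$, and let $w=\sum_jw_j$.

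An open contract $e$ is *covered* if some region $r$ with $e\in\mathcal Y_r$ satisfies
$$|M\cap A_r(e)|+w(A_r(e))\ge b_r.$$

**Algorithm 1.** Start with $M=\emptyset$ and no requests. While some open contract is uncovered, perform the next round $t=1,2,\dots$ as follows.

1. *Move.* Choose an uncovered open contract $e$. *Take* it: put it in $M$ in place of its doctor's previous contract, if any. Mark $e$ at level 0. Remove from the requests, one at a time, all candidates that are no longer open.

2. *Request.* Consider every window $I$ ending at $t$, every $j\in\{0,\dots,J-1\}$, every region $r$ and every block $B$ of $r$. If at least $Kb_r$ contracts of $M\cap B$ were marked at level $j$ during $I$, add a request of $r$ to layer $j+1$. Its candidates are all open contracts of $\mathcal Y_r$ that rank above all of $B$.

3. *Trim.* While either case below holds in some layer $j$, remove the indicated contract $f$ from all requests of layer $j$ and mark it at level $j$.
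   - (a) A region $r$ has $w_j(\mathcal Y_r)>Kb_r$, and $f$ is its lowest-priority contract with $w_j(f)>0$.
   - (b) A doctor $d$ has $w_j(\mathcal Y_d)>1/J$, and $f$ is her *most* preferred contract with $w_j(f)>0$.

When every open contract is covered, set $x_e=w(e)/2$ for each open contract $e$. For each contract $e\in M$, with doctor $d$, set $x_e=1-w(\mathcal Y_d)/2$. Set all other coordinates to zero, and round $x$ by Proposition 3.1.

A contract may be marked several times, and a trimmed contract may be a candidate of a later request.

### Analysis

*Proof of Theorem 5.1.* Doctors only improve, so a contract that ceases to be open never reopens. Each contract is taken at most once, and it never returns to $M$ after leaving. Thus there are at most $N$ rounds. There is at most one request for each tuple $(I,j,r,B)$, and each trim removes a candidate from some request. The running time is therefore polynomial.

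The main task is to bound $|M\cap\mathcal Y_r|$. The first lemma shows that demand falls from each layer to the next.

**Lemma 5.1.** *Suppose $|M\cap\mathcal Y_r|\le\Lambda Kb_r$ for every region $r$ after each of the first $t$ rounds. Then no request is added to layer $J$ in those rounds.*

*Proof.* We consider only these rounds and the windows contained in them. Let $R_j$ be the sum of $b_r$ over all requests added to layer $j$, where $r$ is the requesting region. For a window $I$, let $X_j(I)$ be the set of contracts that are in $M$ at the end of $I$ and were marked at level $j$ during $I$.

A request of $r$ triggered by $(I,j)$ needs $Kb_r$ members of $X_j(I)$ in its block. Each contract belongs to at most $\Delta\ell$ region-block pairs. Hence
$$R_{j+1}\le\frac{\Delta\ell}{K}\sum_I|X_j(I)|.\tag{1}$$
Each round creates one mark at level 0 and belongs to at most $\ell$ windows. So $R_1\le\Delta\ell^2N/K\le N/D$.

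Now fix $j\ge1$. When a candidate leaves a request, call the weight that the request placed on it just beforehand a *loss*. Over its lifetime, a request of $r$ loses at most
$$b_r\left(1+\tfrac12+\dots+\tfrac1N\right)\le b_r\ell.$$
Let $\lambda(I)$ be the total loss in layer $j$ during $I$. Then
$$\sum_I\lambda(I)\le\ell^2R_j.\tag{2}$$

Only open contracts are trimmed. So each $f\in X_j(I)$ was trimmed in layer $j$ and later taken, both during $I$. Choose one such trim for each $f$, and charge $f$ to the doctor or region that caused it. Below we use the fact that the weight a request places on a candidate never decreases until the candidate leaves.

*Suppose $f$ is charged to its doctor $d$.* Just before the trim, layer $j$ placed weight more than $1/J$ on $f$ and on contracts that $d$ likes less. The trim removes $f$, and the others cease to be open no later than the round in which $f$ is taken. So more than $1/J$ is lost on $\mathcal Y_d$ during $I$. Each doctor has at most one contract in $M$. Hence at most $J\lambda(I)$ contracts are charged to doctors.

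*Suppose $f$ is charged to region $r$.* Just before the trim, layer $j$ placed weight more than $Kb_r$ on $\{f\}\cup A_r(f)$. The trim removes $f$. When $f$ is later taken, it is uncovered, so $w_j(A_r(f))<b_r$. Thus more than $(K-1)b_r\ge Kb_r/2$ is lost on $\mathcal Y_r$ during $I$.

By hypothesis, at most $\Lambda Kb_r$ contracts are charged to $r$. This is at most $2\Lambda$ times the loss on $\mathcal Y_r$. Each loss counts for at most $\Delta$ regions. Hence at most $2\Lambda\Delta\lambda(I)$ contracts are charged to regions.

Since $J\le\Lambda$, we obtain $|X_j(I)|\le3\Lambda\Delta\lambda(I)$. By (1) and (2),
$$R_{j+1}\le\frac{3\Lambda\Delta^2\ell^3}{K}R_j=\frac{R_j}{D}.$$
It follows that $R_J\le N/D^J\le1$. A single request would contribute $b_r>1$, so there is none. ∎

Next we show that a heavily loaded region must use every layer. A *chain of length $m$* in region $r$ is a sequence $F_1,\dots,F_m$ of subsets of $\mathcal Y_r$ such that:

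- each $F_i$ has $Kb_r$ contracts;
- all these contracts belong to $M$ at some common moment;
- for $i<i'$, every contract of $F_i$ was taken earlier than, and has lower priority in $r$ than, every contract of $F_{i'}$.

The chain *starts* in the first round in which one of its contracts is taken.

**Lemma 5.2.** *If $|M\cap\mathcal Y_r|\ge m(K+1)b_r$ at some moment, then $r$ has a chain of length $m$ contained in $M$ at that moment.*

*Proof.* Order the contracts of $M\cap\mathcal Y_r$ by the round in which they were taken. Form $m$ consecutive parts of size $(K+1)b_r$. Obtain $F_i$ by discarding the $b_r$ highest-priority contracts of part $i$.

When a contract $e$ of a later part was taken, these $b_r$ contracts were in $M$ and $e$ was uncovered. So $e$ outranks at least one of them, and therefore outranks all of $F_i$. ∎

**Lemma 5.3.** *Let $z\le2^{\ell-1}$, and let $Z_1,\dots,Z_{s\ell}$ be nonempty subsets of $\{1,\dots,z-1\}$ with $\max Z_i<\min Z_{i+1}$ for all $i$. Then some dyadic interval contained in $\{1,\dots,z-1\}$ contains $s$ of these sets.*

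*Proof.* The binary expansion of $z-1$ partitions $\{1,\dots,z-1\}$ into at most $\ell-1$ dyadic intervals. Each boundary between consecutive intervals is straddled by at most one set. So at least $s\ell-(\ell-2)>(s-1)(\ell-1)$ of the sets lie within single intervals. The pigeonhole principle completes the proof. ∎

**Lemma 5.4.** *Let $0\le j\le J$, and let $F_1,\dots,F_m$ be a chain in $r$ with $m\ge(\ell+1)^{2j}$. Then every $f\in F_m$ is marked at level $j$ in some round between the start of the chain and the round in which $f$ is taken, inclusive.*

*Proof.* We use induction on $j$. The case $j=0$ holds because a contract is marked at level 0 when it is taken.

Assume the statement for some $j<J$, and let $m\ge(\ell+1)^{2j+2}$. From the beginning of the chain, form $\ell(\ell+1)$ consecutive subchains of length $(\ell+1)^{2j}$. None contains $F_m$.

First apply Lemma 5.3 to the priority numbers of these subchains, with $s=\ell+1$ and with $z$ the smallest number in $F_m$. This gives a block $B$ that lies entirely below $F_m$ and contains $\ell+1$ of the subchains. Call them $G_1,\dots,G_{\ell+1}$, in order. Let $\sigma$ be the round in which $G_{\ell+1}$ starts, and let $e\in B$ be the contract taken in that round.

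Next apply Lemma 5.3 to the rounds in which the contracts of $G_1,\dots,G_\ell$ are taken, with $s=1$ and $z=\sigma$. This gives a window $I$ that ends before $\sigma$ and contains all these rounds for some $G_i$.

By induction, the $Kb_r$ contracts in the last set of $G_i$ were marked at level $j$ during $I$. They lie in $B$. They are also in $M$ at the end of $I$, since they have been taken by then and remain in $M$ until $F_m$ has been taken.

The algorithm therefore adds a request for $(r,B)$ to layer $j+1$ at the end of $I$. Every contract of $F_m$ is a candidate, because it ranks above $B$ and is still open.

At the beginning of round $\sigma$, this request has no candidates left. Otherwise it would place weight $b_r$ above $e$, and $e$ would be covered. But the contracts of $F_m$ are still open at that time. Each must therefore have left the request through a trim, which marked it at level $j+1$. This happened no earlier than the start of the chain and before the contract was taken. ∎

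We can now bound the loads. Let $m=(\ell+1)^{2J}$. Suppose some region $r$ reaches $m(K+1)b_r$ contracts in $M$, and let $t$ be the first round in which any region reaches its threshold.

A load increases by at most one per round, and $m(K+1)\le\Lambda K$. So Lemma 5.1 applies, and layer $J$ has received no request by round $t$. But Lemmas 5.2 and 5.4 give a mark at level $J$ by that round, which requires such a request. This contradiction shows that
$$|M\cap\mathcal Y_r|\le\Lambda Kb_r$$
for every region throughout the algorithm.

It remains to check the output. After trimming, $w(\mathcal Y_d)\le1$ for each doctor and $w(\mathcal Y_r)\le JKb_r$ for each region. Thus $x$ is a fractional outcome. It has $x_e\ge1/2$ on $M$, and gives total 1 to each doctor matched in $M$.

By Proposition 3.1, every doctor weakly prefers the rounded outcome $Y$ to $M$. Any contract $e$ that she prefers to her assignment in $Y$ is therefore open, and hence covered. For a region $r$ that covers it,
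$$x(A_r(e))\ge\tfrac12\bigl(|M\cap A_r(e)|+w(A_r(e))\bigr)\ge q_r+4\Delta,$$
so $r$ excuses $e$ in $Y$. Finally,
$$|Y\cap\mathcal Y_r|\le\Lambda Kb_r+\tfrac12JKb_r+4\Delta\le2\Lambda Kb_r.$$
Substituting $b_r\le10\Delta q_r$ and $D\le2N^{1/J}$ gives the stated factor and proves Theorem 5.1. ∎

The reduction in Section 2 carries the algorithm over to school choice.

**Corollary 5.1.** *Consider school choice with $N$ contracts, no minimum quotas and at most $\tau$ types per student. One can compute in polynomial time an outcome that exceeds each capacity and type quota by a factor of at most $(\tau+1)^3\,2^{O(\sqrt{\log N\log\log N})}$. In this outcome, no school could admit a student who prefers it within its original quotas, even by dismissing all its lower-priority students.*

## 6 Algorithm Design for Approximate Preferences

The dependence on $N$ disappears if doctors ignore small gains. Suppose each contract $e$ gives its doctor a rational utility $u_e\in(0,1]$, and being unmatched gives utility 0.

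**Theorem 6.1.** *Consider an instance with maximum quotas only, in which each hospital lies in at most $\Delta$ regions. For every rational $\varepsilon\in(0,1]$, one can compute in polynomial time an outcome $Y$ with $|Y\cap\mathcal Y_r|\le11\Delta^2q_r/\varepsilon$ for all $r$, in which every contract that would raise its doctor's utility by at least $\varepsilon$ is excused.*

We price a contract by the higher-priority mass in its regions. Summing over regions, as in the linear stability inequalities of Roth, Rothblum and Vande Vate [18], makes the equilibrium problem convex.

We use the following standard fact. Let $Q$ and $p$ be rational, with $z^\top Qz\ge0$ for all $z$. If some $z\ge0$ satisfies $Qz+p\ge0$, then some such $z$ also satisfies $z^\top(Qz+p)=0$ [9, Theorem 3.1.2]. It can be found in polynomial time by convex quadratic programming [16].

*Proof.* Let $c_r=q_r+4\Delta+1$, and define
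$$G_e(x)=\frac{\varepsilon}{\Delta}\sum_{r:\,e\in\mathcal Y_r}\frac{x(A_r(e))+x_e/2}{c_r}.$$
We seek $x\ge0$ and numbers $\pi_d\ge0$ such that, for each doctor $d$ and each $e\in\mathcal Y_d$,
$$G_e(x)+\pi_d\ge u_e,\quad\text{with equality if }x_e>0,\tag{3}$$
$$x(\mathcal Y_d)\le1,\quad\text{with equality if }\pi_d>0.\tag{4}$$

This has the form above with $z=(x,\pi)$. In the quadratic form, the terms involving $\pi$ cancel, leaving
$$\sum_ex_eG_e(x)=\frac{\varepsilon}{2\Delta}\sum_r\frac{x(\mathcal Y_r)^2}{c_r}\ge0.$$
The inequalities hold when $x=0$ and every $\pi_d=1$. We can therefore compute a solution and round it to an outcome $Y$ by Proposition 3.1.

Suppose $x(\mathcal Y_r)>0$, and let $f$ be the lowest-priority contract of $r$ with $x_f>0$. By (3), $G_f(x)\le1$, so $x(\mathcal Y_r)\le\Delta c_r/\varepsilon+1/2$. Rounding adds at most $4\Delta$. Since $c_r\le6\Delta q_r$, the load bound follows.

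Each doctor $d$ has utility at least $\pi_d$ in $Y$. If she is matched, this follows from equality in (3). If she is unmatched, then $x(\mathcal Y_d)<1$, and $\pi_d=0$ by (4).

Hence any contract $e$ that raises her utility by at least $\varepsilon$ satisfies $G_e(x)\ge u_e-\pi_d\ge\varepsilon$. One of the at most $\Delta$ terms in its sum is therefore at least 1. For that region, $x(A_r(e))\ge c_r-1/2\ge q_r+4\Delta$, so it excuses $e$ in $Y$. ∎

**Corollary 6.1.** *Under the assumptions of Theorem 6.1, if every preference list has length at most $L$, an $11\Delta^2L$-stable outcome can be computed in polynomial time.*

*Proof.* Give a doctor's $i$th choice utility $(L+1-i)/L$, and take $\varepsilon=1/L$. ∎

Both statements apply to school choice without minimum quotas, with $\Delta=\tau+1$.

## 7 Summary and Discussion

When each hospital lies in a bounded number of regions, a subpolynomial increase in maximum quotas lets a polynomial-time algorithm excuse every refusal. This requires no hierarchy of regions, no master list and no bound on the length of preference lists. Deterministic online procedures with final rejections need a polynomial increase. If doctors ignore gains below a fixed threshold, a constant factor suffices.

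The factor in Theorem 5.1 is of asymptotic interest. With short lists or few overlaps, Corollary 6.1 or the baseline of Section 2 gives a smaller factor. We do not treat minimum quotas, and we make no claim of strategy-proofness.

Two questions remain open. For fixed $\Delta$ and exact preferences, can a polynomial-time algorithm achieve a polylogarithmic or constant factor? And can a subpolynomial factor be achieved when the extra seats must also respect priorities, so that the outcome is exactly stable under the enlarged quotas?
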